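# The Exact Gap between Prescribed and Uniform Learning of R.E. Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An r.e. class is prescribed learnable if every hypothesis space for exactly this class admits a learner. It is uniformly learnable if such a learner can be computed from an index of the space. Jain, Stephan and Ye proved that the two notions agree for explanatory learning and left their relation open for vacillatory and behaviourally correct learning. We determine the exact distance between them. An oracle can synthesize learners for all prescribed vacillatorily learnable classes iff it computes the third jump of the empty set. For behaviourally correct learning, the fourth jump is necessary and sufficient. In each case a single class witnesses the lower bound, which applies even to bounding the index of a successful learner. The index sets of prescribed vacillatory and prescribed behaviourally correct learning are $\Pi^0_5$-complete and $\Pi^0_6$-complete, respectively. In contrast, uniform vacillatory learning coincides with explanatory learning, so its index set is $\Sigma^0_4$-complete.

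## 1 Introduction

A learner has to express what it has learnt in some system of descriptions, and this system is often chosen by somebody else. Two questions then arise. Is learning possible whichever system is chosen? If so, how hard is it to find a learner that fits a given system?

Gold's model of identification in the limit [8] makes these questions precise. Angluin [1] studied learning with indexed families as hypothesis spaces, and Lange and Zeugmann [11] showed that success can depend on the space. Jain, Stephan and Ye [10] formalized the two questions for r.e. classes as *prescribed* and *uniform* learning. They proved that these notions coincide for finite and explanatory learning and differ for conservative learning. For vacillatory and behaviourally correct learning, they separated prescribed learning from learning in a space of the learner's choice, and left open how it relates to uniform learning.

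Beros [2] measured learning criteria in another way, by their arithmetical complexity. With an acceptable numbering as hypothesis space, he proved that explanatory learnability of r.e. classes is $\Sigma^0_4$-complete and that behaviourally correct learnability is $\Sigma^0_5$-complete.

For the two criteria left open in [10], we find exactly which oracles make prescribed learning uniform, and exactly how complex prescribed learnability is. The definitions come first.

**Remark 1.** Notation from recursion theory follows Soare [14]. The sets $W_0,W_1,\ldots$ form an acceptable numbering of the r.e. sets. We write $\emptyset^{(0)}=\emptyset$ and $\emptyset^{(n+1)}=\{y:\varphi_y^{\emptyset^{(n)}}(y)\text{ halts}\}$.

The *hypothesis space* $H^e$ is the family of the sets $H^e_c=\{x:\langle c,x\rangle\in W_e\}$. The class of its members is $\mathcal H^e$, and $H^e_{c,s}$ is the finite part of $H^e_c$ enumerated in $s$ steps. If $\mathcal H^e=\mathcal L$, then $\mathcal L$ is an *r.e. class* and $e$ is an *index for* $\mathcal L$. Equality of r.e. sets is $\Pi^0_2$, so the relation $\mathcal H^d=\mathcal H^e$ is $\Pi^0_4$.

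A sequence is *over* $L$ if its entries lie in $L\cup\{\#\}$. Its *content* is the set of numbers occurring in it. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ is its prefix of length $n$. Fix an acceptable numbering $M_0,M_1,\ldots$ of the partial-recursive functions from finite sequences to $\mathbb N\cup\{?\}$. The total ones are called *learners*.

**Definition 2** (see [4, 8, 10])**.** A learner $M$ is a *behaviourally correct* learner for $\mathcal L$ in $H^e$ if, for each $L\in\mathcal L$ and each text $T$ for $L$, the equality $H^e_{M(T[n])}=L$ holds for almost all $n$. It is *vacillatory* if it also has only finitely many different outputs on each such text. It is *explanatory* if its outputs on each such text are moreover eventually constant.

**Definition 3.** Let $I$ be one of these criteria and let $\mathcal L$ be an r.e. class. An *$I$ synthesizer* for $\mathcal L$ is a total function $g$ such that, for every index $e$ for $\mathcal L$, the function $M_{g(e)}$ is an $I$ learner for $\mathcal L$ in $H^e$. The class $\mathcal L$ is

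- *prescribed* $I$ learnable if it has an $I$ synthesizer;
- *uniformly* $I$ learnable if it has a recursive $I$ synthesizer;
- *$X$-uniformly* $I$ learnable if it has an $I$ synthesizer $g\le_T X$.

The first two notions are those of [10]. In the third, only the synthesizer has the oracle. The learners remain recursive.

**Remark 4.** The following known facts will be used.

(a) An r.e. class which is explanatorily learnable in some hypothesis space is uniformly explanatorily learnable [10, Theorem 9].

(b) A sequence $\sigma$ over $L$ is *stabilizing* for a total function $\beta$ on $L$ if $\beta(\sigma\tau)=\beta(\sigma)$ for all $\tau$ over $L$. Such a sequence exists whenever $\beta$ converges on all texts for $L$ [3, 7].

For a learner $M$, let $M^+(\sigma)$ be the largest number output by $M$ on prefixes of $\sigma$, or $0$ if there is none. Suppose that $M$ learns $L$ vacillatorily in $H^e$. Then $M^+$ has a stabilizing sequence on $L$. Every such sequence $\sigma$ extends to a text for $L$, so $L=H^e_c$ for some $c\le M^+(\sigma)$.

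(c) Relative to any oracle, finiteness of r.e. sets is $\Sigma^0_2$-complete. Cofiniteness of r.e. sets is $\Sigma^0_3$-complete. The reductions are recursive and can be found effectively [14].

The main results are the last two rows of the following table. They are proved in Theorems 10 and 13. The first row follows from [2, 10].

| Criterion | Oracles $X$ for which prescribed implies $X$-uniform | Index set of prescribed learning |
|---|---|---|
| explanatory | all $X$ | $\Sigma^0_4$-complete |
| vacillatory | exactly the $X\ge_T\emptyset^{(3)}$ | $\Pi^0_5$-complete |
| behaviourally correct | exactly the $X\ge_T\emptyset^{(4)}$ | $\Pi^0_6$-complete |

Theorem 6 identifies uniform vacillatory learning with explanatory learning, and Corollary 12 describes the intermediate levels. The complexity of the index set of uniform behaviourally correct learning is not determined here.

## 2 Uniform Vacillatory Learning

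A synthesizer gains nothing from the halting problem.

**Proposition 5.** *For vacillatory and for behaviourally correct learning, every $\emptyset^{(1)}$-uniformly learnable class is uniformly learnable.*

**Proof.** Let $g_s$ be a recursive approximation to the synthesizer $g$. On input $\sigma$, the new learner for $e$ computes $i=g_{|\sigma|}(e)$. It outputs $M_i(\tau)$ for the longest prefix $\tau$ of $\sigma$ on which $M_i$ halts within $|\sigma|$ steps, or ? if there is none. Let $e$ be an index for the class. Along any text, $i$ converges to $g(e)$ and $|\tau|$ tends to infinity. Hence both kinds of success are preserved. □

Without a stronger oracle, vacillation is of no help in uniform learning.

**Theorem 6.** *An r.e. class is uniformly vacillatorily learnable iff it is explanatorily learnable.*

**Proof.** One direction is Remark 4(a). For the other, let $g$ be a recursive vacillatory synthesizer for $\mathcal L$. Fix a hypothesis space $L_0,L_1,\ldots$ for exactly this class and a vacillatory learner $N$ in it.

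It suffices to show that the relation $L_a=L_{a'}$ is $\Sigma^0_2$. Being also $\Pi^0_2$, it is then limit-recursive, and so is $\mu(a)=\min\{c:L_c=L_a\}$. Let $\mu_s$ be a recursive approximation to $\mu$, with $\mu_s(?)={?}$. Since $N$ has finitely many outputs on each text for a member of $\mathcal L$, the learner $\sigma\mapsto\mu_{|\sigma|}(N(\sigma))$ is explanatory.

Say that $L_c$ *breaks* $\sigma$ if $\sigma$ is over $L_c$ and $N^+(\sigma\tau)\ne N^+(\sigma)$ for some $\tau$ over $L_c$. This condition is $\Sigma^0_1$. Remark 4(b) gives:

(∗) If $\sigma$ is over $L_c$ and $L_c$ does not break $\sigma$, then $L_c=L_d$ for some $d\le N^+(\sigma)$.

Consider a tuple $p=(a,a',\sigma,E)$ with $E\subseteq\{0,\ldots,b\}$, where $b=N^+(\sigma)$. We build a hypothesis space $G$ effectively from $p$. By the recursion theorem with parameters, the construction may use an index $e(p)$ of $G$. Let $T_a$ be a text for $L_a$ which is recursive uniformly in $a$. Let $O$ be the r.e. set of numbers which the possibly partial function $M_{g(e(p))}$ outputs on prefixes of $T_a$.

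For $i=\langle c,n\rangle$, the set $G_i$ starts by *following* $L_c$, that is, by copying its enumeration. Each of the next two rules is applied to $G_i$ at most once.

1. Suppose that $c>b$ and that $L_c$ is not seen to break $\sigma$ within $n$ steps. Pause $G_i$ when the content of $\sigma$ has appeared in $L_c$. Wait until either $L_c$ is seen to break $\sigma$, or some $L_d$ with $d\le b$ is seen to contain the current finite part of $G_i$. Then follow $L_c$ or $L_d$, respectively.
2. Suppose that $G_i$ is following $L_d$ with $d\in E$ and that $i$ has appeared in $O$. Pause $G_i$ until $L_{a'}$ is seen to contain its current finite part. Then follow $L_{a'}$.

By (∗), a pause under Rule 1 always ends. If all pauses under Rule 2 end as well, then each $G_i$ equals the last set it follows and so belongs to $\mathcal L$.

Furthermore, every member $L_c\notin\{L_0,\ldots,L_b\}$ occurs in $G$. Indeed, by (∗), either $\sigma$ is not over $L_c$ or $L_c$ breaks $\sigma$. Thus $G_{\langle c,n\rangle}=L_c$ for large $n$.

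Call $p$ *good* if

- (i) $\sigma$ is stabilizing for $N^+$ on $L_a$;
- (ii) $L_d\ne L_a$ for all $d\le b$ with $d\notin E$;
- (iii) $O$ is finite and, for each $i\in O$, the pause of $G_i$ under Rule 2 either never begins or ends.

All three conditions are $\Sigma^0_2$. We show that $L_a=L_{a'}$ iff some tuple $(a,a',\sigma,E)$ is good.

Suppose $L_a=L_{a'}$. Choose $\sigma$ as in (i) and let $E=\{d\le b:L_d=L_a\}$. Then every pause under Rule 2 ends, and the rule does not change the set being followed. Hence $G$ is a hypothesis space for exactly $\mathcal L$. The learner $M_{g(e(p))}$ is therefore vacillatory, so $O$ is finite and $p$ is good.

Conversely, suppose $p$ is good. All pauses end. For $d\le b$ and $\langle d,n\rangle\notin O$ we have $G_{\langle d,n\rangle}=L_d$, so $G$ is again a hypothesis space for exactly $\mathcal L$. Hence $G_i=L_a$ for some $i=\langle c,n\rangle\in O$.

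Assume that Rule 2 is never applied to $G_i$. Then $G_i$ finally follows some $L_d=L_a$ with $d\notin E$. By (ii), $d>b$, and so $d=c$. By Rule 1, either $\sigma$ is not over $L_c$ or $L_c$ breaks $\sigma$. Both contradict (i). Thus Rule 2 is applied, and $L_a=G_i=L_{a'}$. □

## 3 Upper Bounds for Prescribed Learning

Successful learning is defined by quantifying over all texts. The next proposition replaces this by an arithmetical condition while keeping the hypothesis space. Its vacillatory part combines stabilizing sequences [3, 7] with the familiar choice of a best-fitting index below a bound (compare [4, 9]). Its behaviourally correct part adapts the construction of Beros [2, Theorem 4.1].

**Proposition 7.** *Let $I$ be vacillatory or behaviourally correct learning. There are a recursive function $h$ and a predicate $C$, which is $\Pi^0_3$ in the first case and $\Pi^0_4$ in the second, such that:*

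(a) *if $M_j$ is an $I$ learner for $\mathcal H^e$ in $H^e$, then $C(e,j)$ holds;*

(b) *if $C(e,j)$ holds, then $M_{h(e,j)}$ is an $I$ learner for $\mathcal H^e$ in $H^e$.*

**Proof.** Write $H=H^e$ and $M=M_j$.

*Vacillatory learning.* Let $C(e,j)$ state the following:

- $M$ is total;
- for every $a$, the function $M^+$ has a stabilizing sequence on $H_a$;
- for every $a$ and every such sequence $\sigma$, there is a $c\le M^+(\sigma)$ with $H_c=H_a$.

Being stabilizing is a conjunction of a $\Sigma^0_1$ and a $\Pi^0_1$ condition, so $C$ is $\Pi^0_3$. Part (a) is Remark 4(b).

For (b), fix a recursive list of all finite sequences. On an input with content $D$ and length $t$, consider those of the first $t$ sequences which are over $D$. Find the first $\sigma$ among them such that $M^+(\sigma\tau)=M^+(\sigma)$ for all $\tau$ among them. If there is none, output ?. Otherwise output a $c\le M^+(\sigma)$ for which $H_{c,t}$ and $D$ agree on the longest initial segment of $\{0,\ldots,t\}$.

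On a text for $H_a$, the sequence $\sigma$ converges to the first stabilizing sequence. The length of agreement tends to infinity for correct $c$ and is bounded for incorrect $c$. So there are finitely many different outputs, and eventually all outputs are correct.

*Behaviourally correct learning.* Read every output ? of $M$ as $0$, and fix a recursive list of all pairs $(\tau,x)$. For a finite set $D$, call $(\tau,x)$ an *apparent error for $\sigma$ at $(D,t)$* if $\tau$ is over $D$ and $x\in D\mathbin\triangle H_{M(\sigma\tau),t}$.

Build a chain starting from the empty sequence $\sigma_0$. If $k<t$ and one of the first $t$ pairs is an apparent error for $\sigma_k$, take the first such pair $(\tau,x)$ and put $\sigma_{k+1}=\sigma_k\tau z$. Here $z=k$ if $k\in D$, and $z=\#$ otherwise. In all other cases the chain ends. Let $N(D,t)$ be the output of $M$ on its last member.

Let $C(e,j)$ state that $M$ is total and that, for every $a$, there are a finite $D_0\subseteq H_a$ and a $t_0$ such that
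$$H_{N(D,t)}=H_a\quad\text{for all } t\ge t_0\text{ and all finite } D\text{ with } D_0\subseteq D\subseteq H_a .$$
This is $\Pi^0_4$. The learner which applies $N$ to the content and length of its input gives (b).

For (a), let $L=H_a$. Build the analogous *true chain*, with $L$ in place of $D$, the sets $H_c$ in place of $H_{c,t}$, and no bound $t$. If this chain were infinite, its union would be a text for $L$ on which $M$ errs infinitely often. So it ends in some $\sigma_k$, and then $H_{M(\sigma_k\tau)}=L$ for all $\tau$ over $L$.

The choice of $\sigma_0,\ldots,\sigma_k$ depends on finitely many membership questions about $L$ and the sets $H_c$. All sufficiently large $D\subseteq L$ and $t$ answer these questions correctly. The chain at $(D,t)$ then begins with $\sigma_0,\ldots,\sigma_k$. Its last member extends $\sigma_k$ and is over $L$, so $H_{N(D,t)}=L$. □

**Theorem 8.** *Every prescribed vacillatorily learnable class is $\emptyset^{(3)}$-uniformly vacillatorily learnable. Every prescribed behaviourally correct learnable class is $\emptyset^{(4)}$-uniformly behaviourally correct learnable.*

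**Proof.** Fix an index $d$ for the class. The respective oracle decides $C$, and it enumerates the $\Sigma^0_4$ set $\{e:\mathcal H^e\ne\mathcal H^d\}$. Given $e$, search for a $j$ with $C(e,j)$ while waiting for $e$ to enter this set. Output $h(e,j)$ if $j$ is found first, and $0$ otherwise. By Proposition 7(a), one of the two events occurs. By Proposition 7(b), the resulting function is a synthesizer. □

## 4 Lower Bounds for Prescribed Learning

All lower bounds come from one construction. For $Q\subseteq\mathbb N^2$, let $Q_y=\{i:(y,i)\in Q\}$. The construction defeats all the learners listed in $Q_y$ with one hypothesis space. Yet if every $Q_y$ is finite, each hypothesis space admits a learner using finitely much advice.

Several ingredients have earlier sources. Pairs of sets which may merge in the limit, and indices spoiled by an extra element, occur in [10, Theorems 12 and 13]. Delaying a change until other numberings have followed is a method from the theory of numberings and of computable categoricity [6, 13], where the analogous uniformity question has also been studied [5]. The treatment of the "caught" numbers below is modelled on Post's simple set [12].

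**Theorem 9.** *Let $I$ be vacillatory learning and $Q$ a $\Sigma^0_3$ set, or let $I$ be behaviourally correct learning and $Q$ a $\Sigma^0_4$ set. From an index of $Q$ one can compute an index for a class $\mathcal L$ and a recursive function $e(y,S)$, defined for $S\subseteq\{0,\ldots,y-1\}$, such that:*

(a) *There is a $\Pi^0_2$ set $R$ with the following property. For each $y$, the number $e_y=e(y,R\cap\{0,\ldots,y-1\})$ is an index for $\mathcal L$, and no $M_i$ with $i\in Q_y$ is a behaviourally correct learner for $\mathcal L$ in $H^{e_y}$.*

(b) *If every $Q_y$ is finite, then $\mathcal L$ is prescribed $I$ learnable.*

**Proof.** The set $Q$ is $\Sigma^0_2$ relative to $\emptyset^{(1)}$ or $\emptyset^{(2)}$, respectively. So there are sets $X_{y,i}$, uniformly r.e. in that oracle, with $X_{y,i}$ finite iff $i\in Q_y$. Let $P(y,i,z)$ say that $z$ is the least stage after which no new element enters $X_{y,i}$. There is exactly one such $z$ if $i\in Q_y$, and none otherwise. The predicate $P$ is $\Pi^0_2$ or $\Pi^0_3$, respectively. For $q=(y,i,z)$, choose uniformly r.e. sets as follows.

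- In the vacillatory case, $A_q$ is infinite iff $P(q)$ holds.
- In the behaviourally correct case, $A_q=\mathbb N$, and $B_q$ is coinfinite iff $P(q)$ holds.

*Modules.* A module is a tuple $m=(y,S,r,i,z)$ with $S\subseteq\{0,\ldots,y-1\}$. Modules are identified with natural numbers. Fix a recursive one-one listing of $\mathbb N$ by symbols $u^m_x,v^m_x,w^m_x$, and say that $m$ *owns* those with superscript $m$. When a single module is discussed, the superscript is dropped and $q$ denotes its triple $(y,i,z)$.

Let $\lambda_e(x)$ be the first $c$ for which $\langle c,x\rangle$ is enumerated into $W_e$. This is a partial-recursive function of $e$ and $x$. Let $R$ consist of those $e$ such that, for every module with $e\in S$, both $\lambda_e(u_0)$ and $\lambda_e(v_0)$ are defined and
$$u_x\in H^e_{\lambda_e(u_0)}\quad\text{and}\quad v_x\in H^e_{\lambda_e(v_0)}\quad\text{for all }x.$$
The set $R$ is $\Pi^0_2$. Choose a recursive function $\ell(e,s)$, nondecreasing in $s$, which is unbounded in $s$ iff $e\in R$. Put
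$$\rho(y,S,s)=\sum_{e<y,\ e\notin S}\ell(e,s).$$
Thus $S$ is a guess at $R$ below $y$, and $r$ is a guess at the limit of $\rho$.

*The sets of a module.* Each module runs through rounds $j=0,1,\ldots$. It keeps a nondecreasing variable $b$, initially $0$, with supremum $b_\infty\le\infty$. It also enumerates a set $Z$ of completed rounds. Let $b_s$ and $Z_s$ be their values at the beginning of stage $s$. Define
$$\begin{aligned}
U&=\{u_x:x\in\mathbb N\}\cup\{v_x:x<b_\infty\}\cup\{w_k:k\in Z\},\\
V_s&=\{v_x:x<s\}\cup\{u_x:x<b_s\}\cup\{w_k:k\in Z_s\},\qquad V=\textstyle\bigcup_sV_s.
\end{aligned}$$
Both $U$ and $V$ are infinite, and $U=V$ iff $b_\infty=\infty$. Let $T(s)$ be the least element of $V_s$ not occurring in $T[s]$, or $\#$ if there is none. Then $T$ is a text for $V$.

Round $0$ starts at stage $1$. Every later round starts at the stage after its predecessor is completed. If round $j$ starts at stage $s_j$, put $c_j=\langle m,s_j\rangle$. The round has two steps.

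1. Wait for a stage $s$ such that $\rho(y,S,s)=r$, $|A_{q,s}|>j$, and $M_i$ outputs $c_j$ within $s$ steps on some prefix of $T[s]$. Call this stage $t_j$.
2. Wait until $u_{t_j}\in H^e_{\lambda_e(u_0)}$ and $v_{t_j}\in H^e_{\lambda_e(v_0)}$ have been verified for all $e\in S$. Then set $b=t_j$. This completes the round.

The $t_j$ increase strictly, so $b_\infty=\infty$ iff all rounds are completed. For each completed round $j$, let
$$F_j=\{u_x,v_x:x<t_j\}\cup\{w_k:k\in Z_{t_j}\}\cup\{w_j\}.$$
Note that $V_{t_j}\subseteq F_j$, and that $F_j\subseteq U$ if $j\in Z$.

*The set $Z$.* In the vacillatory case, $Z=\emptyset$.

In the behaviourally correct case, split $\mathbb N$ into consecutive intervals $J_0,J_1,\ldots$ with $|J_n|=n\cdot\min(J_n)+1$. For every $e<n$ and $k<\min(J_n)$, wait until $\lambda_e(w_k)$ is defined and some $w_j$ with $j\in J_n$ appears in $H^e_{\lambda_e(w_k)}$. The first such $j$, if any, is called *caught*. Each pair $(e,k)$ catches at most one number in $J_n$, so some number in $J_n$ is never caught.

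Enumerate $j\in J_n$ into $Z$ once all rounds in $J_n$ have been completed and, in addition, $n$ has entered $B_q$ or $j$ has been caught. This has three consequences.

- (Z1) If $P(q)$ holds, then $Z$ is coinfinite. This is trivially true in the vacillatory case too.
- (Z2) If $P(q)$ fails and $b_\infty=\infty$, then $Z$ is cofinite.
- (Z3) If $j\in J_n$, $w_k\in F_j$ and $k\ne j$, then $k<\min(J_n)$.

*The class and the hypothesis spaces.* Let
$$\mathcal L_m=\{U,V\}\cup\{F_j:\text{round }j\text{ is completed and }j\notin Z\},\qquad \mathcal L=\textstyle\bigcup_m\mathcal L_m .$$
Sets from different modules are disjoint.

If no round of $m$ starts at stage $s$, put $G_{\langle m,s\rangle}=U$. If round $j$ starts at stage $s$, the set $G_{\langle m,s\rangle}=G_{c_j}$ is enumerated as follows. It receives $V_t$ at each stage $t$ of Step 1, including $t_j$, and nothing more during Step 2. When the round is completed, it receives $F_j$. If $j$ enters $Z$, it receives all of $U$. So for a completed round, $G_{c_j}$ is $F_j$ if $j\notin Z$ and $U$ if $j\in Z$.

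Put $L_{\langle m,0\rangle}=V$. Put $L_{\langle m,s+1\rangle}=G_{c_j}$ if round $j$ is completed at stage $s$, and $L_{\langle m,s+1\rangle}=U$ if no round is. These sets form a hypothesis space for exactly $\mathcal L$.

Finally, let $e(y,S)$ be an index of the following space. Its member number $\langle m,s\rangle$ is $G_{\langle m,s\rangle}$ if the first two components of $m$ are $y$ and $S$, and it is $L_{\langle m,s\rangle}$ otherwise. All of this is effective in an index of $Q$.

*Verification of (a).* Fix $y$ and let $S=R\cap\{0,\ldots,y-1\}$. In a module with first components $y,S$, every Step 2 ends because $S\subseteq R$. So either all rounds are completed and $V=U$, or some round $j$ stays in Step 1 and $G_{c_j}=V$. In both cases the sets $G_{\langle m,s\rangle}$ are exactly the members of $\mathcal L_m$. Hence $e_y$ is an index for $\mathcal L$.

Let $i\in Q_y$ and choose $z$ with $P(y,i,z)$. The limit $r=\lim_s\rho(y,S,s)$ is finite. Consider the module $(y,S,r,i,z)$ and its text $T$ for $V$.

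Suppose that some round $j$ stays in Step 1. The first two conditions of that step hold at almost all stages, so $M_i$ never outputs $c_j$ on $T$. But $U\ne V$, and so $c_j$ is the only index of $V$ in $H^{e_y}$. Hence $M_i$ fails on $T$.

Suppose that all rounds are completed. Then $M_i$ outputs all the distinct numbers $c_0,c_1,\ldots$ on $T$. By (Z1), infinitely many of them are indices of finite sets. Again $M_i$ fails on $T$.

*Verification of (b).* Assume that every $Q_y$ is finite. Fix an index $e$ for $\mathcal L$ and write $H=H^e$ and $\lambda=\lambda_e$. If $x$ lies in a member of $\mathcal L_m$, then $\lambda(x)$ is defined and $H_{\lambda(x)}\in\mathcal L_m$. The definitions also give:

(†) If $b_\infty<\infty$, then $U$ is the only member of $\mathcal L$ containing $u_{b_\infty}$, and $V$ is the only one containing $v_{b_\infty}$.

**Claim 1.** *In every module with $e\in S$, we have $H_{\lambda(u_0)}=U$ and $H_{\lambda(v_0)}=V$. Consequently $e\in R$.*

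The set $H_{\lambda(u_0)}$ contains $u_0$ and, by Step 2, it contains $u_b$ for every later value of $b$. If $b_\infty<\infty$, it equals $U$ by (†). Otherwise it is infinite and therefore equals $U=V$. The argument for $v_0$ is the same.

Call a module *exceptional* if $e\notin S$, $b_\infty=\infty$ and $P(q)$ holds.

**Claim 2.** *Only finitely many modules are exceptional.*

In an exceptional module, $\rho(y,S,s)=r$ for infinitely many $s$, so $r$ is the limit of this nondecreasing sequence. As $e\in R$ and $e\notin S$, this forces $y\le e$. There are finitely many such pairs $(y,S)$, and each admits at most one $r$. For each $y$, exactly $|Q_y|$ pairs $(i,z)$ satisfy $P(y,i,z)$.

**Claim 3.** *If $b_\infty=\infty$, then $H_{\lambda(w_k)}=U$ for all but finitely many $k\in Z$.*

Only the behaviourally correct case needs proof. Let $k\in Z\cap J_n$ with $n\ge e$, and suppose $H_{\lambda(w_k)}\ne U$. Since $U=V$, this set is some $F_j$ with $j\notin Z$. By (Z3), $j$ lies in an interval $J_{n'}$ with $n'>n$, and $j$ is the only $j'\in J_{n'}$ with $w_{j'}\in F_j$. So the pair $(e,k)$ catches $j$. All rounds are completed, hence $j\in Z$, a contradiction.

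We now define a learner in $H$. It stores the finite list of exceptional modules and, for each of them, an $H$-index of its set $U$. Consider an input with length $s$ and content $D$. If $D=\emptyset$, the learner outputs ?. Otherwise it simulates the module owning $\min(D)$ up to stage $s$ and uses the first applicable case.

- Case (1): $D$ contains some $w_j$ such that round $j$ has been completed and $j\notin Z_s$. Output $\lambda(w_j)$ for the least such $j$.
- Case (2): The module is exceptional. Output its stored index.
- Case (3): Let $x=0$ if $e\in S$, and $x=b_s$ otherwise. Output $\lambda(u_x)$ if $D$ contains more of the elements $u_0,u_1,\ldots$ than of $v_0,v_1,\ldots$, and output $\lambda(v_x)$ otherwise.

Every argument passed to $\lambda$ lies in a member of $\mathcal L$, so the learner is total. There are three kinds of target.

First, let the target be $F_j$ with $j\notin Z$. Every other $w_k\in F_j$ has $k\in Z$, so the learner converges to $\lambda(w_j)$ by Case (1). This is correct, since no other member of $\mathcal L$ contains $w_j$.

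Second, let the target be $U$ or $V$, with $b_\infty<\infty$. Then $Z$ is finite and the module is not exceptional, so eventually only Case (3) applies. The comparison in Case (3) eventually selects $u_x$ on a text for $U$ and $v_x$ on a text for $V$. The learner converges to a correct index, by Claim 1 if $e\in S$ and by (†) if $e\notin S$.

Third, let the target be $U=V$, with $b_\infty=\infty$. Here the two criteria are treated separately.

In the vacillatory case, $Z=\emptyset$ and Case (1) never applies. Since all rounds are completed, $A_q$ is infinite and $P(q)$ holds. Thus the module is exceptional or $e\in S$. The learner uses either the stored index or the two correct indices of Claim 1.

In the behaviourally correct case, every $w_j$ in the text has $j\in Z$, so each $j$ is used in Case (1) only finitely often. By Claim 3, Case (1) produces finitely many errors. Case (2) is correct, and so is Case (3) when $e\in S$. If Case (3) is used with $e\notin S$, then the module is not exceptional and $P(q)$ fails. By (Z2), $\mathcal L_m$ has only finitely many finite members. For large $s$, none of them contains $u_{b_s}$ or $v_{b_s}$, so Case (3) outputs an index of $U$.

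Hence the learner is an $I$ learner for $\mathcal L$ in $H^e$. □

## 5 Oracles and Index Sets

Call a total function $g$ a *learner bound* for $\mathcal L$ if, for every index $e$ for $\mathcal L$, some $M_i$ with $i\le g(e)$ is a behaviourally correct learner for $\mathcal L$ in $H^e$. Every synthesizer is a learner bound.

**Theorem 10.** (a) *There is a prescribed vacillatorily learnable class all of whose learner bounds compute $\emptyset^{(3)}$. Hence prescribed and $X$-uniform vacillatory learning coincide iff $X\ge_T\emptyset^{(3)}$.*

(b) *There is a prescribed behaviourally correct learnable class all of whose learner bounds compute $\emptyset^{(4)}$. Hence prescribed and $X$-uniform behaviourally correct learning coincide iff $X\ge_T\emptyset^{(4)}$.*

**Proof.** For $k\ge1$, let $Q^k$ consist of the pairs $(y,i)$ such that, for some $n<k$, the computation $\varphi_y^{\emptyset^{(n)}}(y)$ halts and takes at least $i$ steps. This set is $\Sigma^0_k$, and each $Q^k_y$ is a finite initial segment of $\mathbb N$. Apply Theorem 9 to $Q^3$ for (a) and to $Q^4$ for (b). The resulting class is prescribed learnable under the respective criterion.

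Let $g$ be a learner bound for this class and put
$$f(y)=\max\{g(e(y,S)):S\subseteq\{0,\ldots,y-1\}\}.$$
Then $f\le_T g$. By Theorem 9(a), some $i\le f(y)$ lies outside $Q^k_y$. So $f(y)$ exceeds the running time of every halting computation $\varphi_y^{\emptyset^{(n)}}(y)$ with $n<k$. It follows that $\emptyset^{(n+1)}\le_T f\oplus\emptyset^{(n)}$ for all $n<k$. By induction, $\emptyset^{(k)}\le_T g$.

Together with Theorem 8, this gives both equivalences. □

**Remark 11.** The least sufficient jump stays the same if a synthesizer may diverge on numbers which are not indices for the class. Let $g$ be such a partial $X$-recursive synthesizer. Then $f(y)=g(e_y)$ is total and recursive in $X\oplus\emptyset^{(2)}$, because $R$ is $\Pi^0_2$. The proof above gives $\emptyset^{(k)}\le_T X\oplus\emptyset^{(2)}$. So $\emptyset^{(2)}$ still fails in (a), and $\emptyset^{(3)}$ still fails in (b).

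Let $\mathrm{Vac}[n]$ and $\mathrm{BC}[n]$ be the collections of classes which are $\emptyset^{(n)}$-uniformly learnable under the two criteria.

**Corollary 12.** *The following chains hold, and each ends in the collection of all prescribed learnable classes for its criterion:*
$$\begin{aligned}
&\mathrm{Vac}[0]=\mathrm{Vac}[1]\subsetneq\mathrm{Vac}[2]\subsetneq\mathrm{Vac}[3],\\
&\mathrm{BC}[0]=\mathrm{BC}[1]\subsetneq\mathrm{BC}[2]\subsetneq\mathrm{BC}[3]\subsetneq\mathrm{BC}[4].
\end{aligned}$$

**Proof.** Proposition 5 gives the equalities, and Theorem 8 identifies the last terms. Theorem 10 gives classes in $\mathrm{Vac}[3]-\mathrm{BC}[2]$ and in $\mathrm{BC}[4]-\mathrm{BC}[3]$. It remains to find one in $\mathrm{Vac}[2]-\mathrm{BC}[1]$.

Apply the vacillatory case of Theorem 9 to $Q^2$. As in Theorem 10, every learner bound for the resulting class computes $\emptyset^{(2)}$, so the class is not in $\mathrm{BC}[1]$.

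Given any $e$, the oracle $\emptyset^{(2)}$ can compute the finite list of modules with $y\le e$ and $b_\infty=\infty$. It first computes the finite sets $Q^2_y$ and, for each $i\in Q^2_y$, finds the $z$ satisfying the $\Pi^0_2$ condition $P(y,i,z)$. For each $S$, it decides whether $\rho(y,S,s)$ is bounded and, if so, finds the limit $r$. For each resulting module, it then decides the $\Pi^0_2$ condition $b_\infty=\infty$.

If $e$ is an index for the class, this list contains all exceptional modules. Let Case (2) of the learner apply to all modules on the list. In place of a stored index, output the least $c\le s$ such that $H^e_{c,s}$ contains $u_0$ and no $w_j$, or ? if there is none. Since $Z=\emptyset$, this output converges to the least index of $U=V$. The rest of the verification is unchanged, so we obtain a total $\emptyset^{(2)}$-recursive vacillatory synthesizer. □

Allowing infinite sections $Q_y$ in Theorem 9 determines the index sets.

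**Theorem 13.** *The set of those $d$ for which $\mathcal H^d$ is*

(a) *uniformly vacillatorily learnable is $\Sigma^0_4$-complete;*

(b) *prescribed vacillatorily learnable is $\Pi^0_5$-complete;*

(c) *prescribed behaviourally correct learnable is $\Pi^0_6$-complete.*

**Proof.** By Theorem 6, the set in (a) is the index set of the explanatorily learnable r.e. classes. This set is $\Sigma^0_4$-complete [2, Theorems 3.1 and 3.2].

By Proposition 7, $\mathcal H^d$ is prescribed learnable iff
$$\forall e\,\bigl[\mathcal H^e\ne\mathcal H^d\ \vee\ \exists j\,C(e,j)\bigr].$$
This condition is $\Pi^0_5$ in (b) and $\Pi^0_6$ in (c).

For hardness, let $k=3$ in (b) and $k=4$ in (c), and let $Y$ be a $\Pi^0_{k+2}$ set. A $\Sigma^0_{k+1}$ predicate is $\Sigma^0_2$ relative to $\emptyset^{(k-1)}$. By Remark 4(c), there are therefore sets $E_{x,y}$, uniformly r.e. in $\emptyset^{(k-1)}$, such that $x\in Y$ iff $E_{x,y}$ is finite for every $y$. Given $x$, let
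$$Q=\{(y,i):E_{x,y}\text{ contains a number }\ge i\}.$$
This set is $\Sigma^0_k$ uniformly in $x$. Theorem 9 yields a class $\mathcal L^x$, with an index computable from $x$.

If $x\in Y$, every $Q_y$ is finite, so $\mathcal L^x$ is prescribed learnable under the respective criterion. If $x\notin Y$, then $Q_y=\mathbb N$ for some $y$. In that case $H^{e_y}$ is a hypothesis space for exactly $\mathcal L^x$ in which the class has no behaviourally correct learner, and hence no vacillatory one. This is the required many-one reduction. □
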